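\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\At}{\mathrm{At}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\len}[1]{\|#1\|}
\newcommand{\T}{\mathbf{T}}

\title{Level Ranking Constraints in Almost Linear Clausal Form\\
for Dense Programs with Convex Aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level ranking constraints put the stable models of a logic program in
one-to-one correspondence with the models of a formula. For weight
constraint programs, tight ordered completion does so in linear length,
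using integer variables and pseudo-Boolean constraints. If only clauses
are allowed, the standard bound for a program $P$ with $n$ atoms is
$O(\len{P}\log n)$, even when $P$ is normal. We lower this bound for
dense non-disjunctive programs with arbitrary convex aggregates, given
as circuits. If $\len{P}\geq n^{1+\varepsilon}$ for a fixed
$\varepsilon>0$, then $P$ has a one-to-one clausal translation of length
$O(\len{P}\log^* n)$. One step of its construction takes exponential
time. A randomized polynomial-time translation, correct with high
probability, has length $O(\len{P}\sqrt{\log n}\log^* n)$ on the same
programs. Its length is $o(\len{P}\log n)$ as soon as
$\len{P}\geq n(\log n)^c$, for an absolute constant $c$.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is described by rules whose
\emph{stable models} \cite{GL88} represent its solutions. These models
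can be searched for, or counted, by translating the rules into the
language of a satisfiability solver. Program completion \cite{Clark78}
provides most of such a translation, but it admits atoms that support
each other in a circle. \emph{Level ranking constraints}
\cite{Niemela08} exclude these by recording the step at which each atom
is derived. In their strong form they determine the ranks uniquely, and
so they preserve the number of solutions.

The cost of a ranking depends on the target language. Building on
ordered completion \cite{ACZZ15}, Janhunen \cite[Theorem~2]{Janhunen23}
shows that a weight constraint program is in one-to-one correspondence
with its \emph{tight ordered completion}, and he outlines an extension
to convex aggregates. That translation has linear length in difference
logic with pseudo-Boolean constraints. In clausal form, ranks are written
in binary, and each positive dependency needs a comparison of two numbers
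of about $\log n$ bits. This gives length $O(\len{P}\log n)$ for a
program $P$ with $n$ atoms, the bound obtained for normal programs in
2004 \cite{Janhunen04}. To our knowledge, no better general bound has
been published. Encodings based on tree decompositions \cite{Hecher20},
unfolding \cite{EHK21}, and vertex elimination \cite{RR21} can be
shorter, but their guarantees depend on structural parameters of the
program being small.

In this work, we remove both the integer variables and the
pseudo-Boolean constraints, while keeping the one-to-one correspondence
and, for dense programs, almost linear length. The programs are
non-disjunctive and their bodies are convex conditions given by circuits.
Rules may be arbitrarily long and may depend on each other in any way.
For an absolute constant $c$ and any $d$ with $(\log n)^c\leq d\leq n$,
we obtain clausal translations of lengths
\[
O\Bigl(\len{P}\,\frac{\log n}{\log d}\,\log^* n+nd\Bigr)
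\qquad\text{and}\qquad
O\Bigl(\len{P}\,\frac{\log n}{\sqrt{\log d}}\,\log^* n+nd\Bigr).
\]
The first is an existence result. The second is achieved, with high
probability, by a randomized polynomial-time algorithm. For
$\len{P}\geq n^{1+\varepsilon}$ the first bound replaces the factor
$\log n$ by $\log^* n$, and for lengths up to $n^2$ it is optimal in the
worst case apart from that factor. We obtain no improvement when
$\len{P}=O(n)$.

The idea is to carry out all comparisons together. After a suitable
relabeling, most of them are decided by a few leading bits. The rare long
ones borrow the wires of other dependencies. This borrowing is a
counterpart, for permutations, of Uhlig's mass production of Boolean
functions \cite{Uhlig74} and of batch codes \cite{IKOS04}. The closest
circuit constructions that we know are those for multiselection
\cite{HR24} and for compaction \cite{ALS21}, where a recursion of depth
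$\log^* n$ also occurs. Our relabeling uses a density increment in the
style of Erd\H{o}s and Simonovits \cite{ES70}. Its efficient version
adapts the trace argument of Arora, Barak, and Steurer \cite{ABS15}.

Section~\ref{sec:prelim} fixes the semantics and some standard tools.
In Section~\ref{sec:ranking}, we state ranking constraints for convex
bodies and isolate the comparisons in them. Section~\ref{sec:few}
develops circuits that handle a small fraction of the comparisons.
Section~\ref{sec:all} combines these circuits and proves the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{program} $P$ is a finite set of rules $a\leftarrow\varphi$ over
a set $\At(P)$ of atoms. The body $\varphi(I,M)$ is a Boolean circuit of
fan-in two that reads positive occurrences of atoms from a set $I$ and
occurrences under default negation from a set $M$. All bodies are assumed
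to be \emph{convex}: if $I_1\subseteq I\subseteq I_2$, then
$\varphi(I_1,M)$ and $\varphi(I_2,M)$ together imply $\varphi(I,M)$.
The \emph{length} $\len{P}$ is the total number of heads, circuit
inputs, and gates. For $I\subseteq M\subseteq\At(P)$, put
\[
\T_M(I)=\{a\mid \varphi(M,M)\land\varphi(I,M)
          \text{ for some rule }a\leftarrow\varphi\text{ of }P\}.
\]
By convexity, $\T_M$ is monotone on the subsets of $M$.

\begin{definition}[cf.\ \cite{GL88,LT06,SNS02}]
A set $M\subseteq\At(P)$ is a \emph{stable model} of $P$ if
$\T_M(M)\subseteq M$ and $M$ is the least fixed point of $\T_M$. The set
of stable models is denoted by $\SM(P)$.
\end{definition}

\begin{example}
The body of a weight rule tests whether the weights of its positive
atoms in $I$ and its negated atoms outside $M$ add up to a value within
given bounds. With non-negative weights this test is convex. It has a
circuit of size linear in the rule, written with binary weights, since
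each full adder reduces the number of bits to be summed by one. Normal
and cardinality rules are special cases. A choice rule with head $\{a\}$
has the extra conjunct $a\in M$. Thus the weight constraint programs of
\cite{Janhunen23} are covered with their usual semantics.
\end{example}

A formula is \emph{visibly equivalent} to $P$ if restriction to $\At(P)$
is a bijection from its models onto $\SM(P)$. The length of a formula in
conjunctive normal form (CNF) is its number of literal occurrences.
Logarithms are binary, and $\log^* n$ is the number of times the
logarithm must be applied to $n$ to reach a value at most $1$.

We describe CNFs by circuits. An \emph{unambiguous circuit} has ordinary
inputs, guessed inputs, and an acceptance bit, and it accepts at most one
guess for each ordinary input. It computes a partial function, and it is
\emph{total} if every input has an accepted guess. Defining one new atom
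per gate \cite{Tseitin68} and asserting acceptance gives a CNF of linear
length, with one model for each accepted input.

A \emph{list} has a fixed capacity and is padded with blanks. Sorting
$R$ records of $s$ bits takes $O(Rs\log^2R)$ gates \cite{Batcher68}.
For $s=\Omega(\log R)$, a constant number of sorts and linear scans also
suffices to look up a field in other records, or to distribute records
among lists of total capacity $O(R)$. We say that such operations are
done \emph{by sorting}.

Finally, we need the method of bounded differences \cite{McDiarmid89}.
Let $X$ depend on independent uniformly random permutations and further
independent variables, with $R$ permuted elements and variables in total.
Suppose that exchanging two values of a permutation, or changing one
variable, changes $X$ by at most $\rho$. Then
\begin{equation}\label{eq:bd}
\Pr[X>\mathrm{E}X+\Delta]\leq\exp\bigl(-\Delta^2/(2R\rho^2)\bigr).
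\end{equation}

\section{Ranking Constraints and Comparators}\label{sec:ranking}

Let $n=|\At(P)|$, and let $\Def_a(I,M)$ be the disjunction of
$\varphi(M,M)\land\varphi(I,M)$ over the rules $a\leftarrow\varphi$.
These circuits have total size $O(\len{P})$. The following formulas, for
all $a\in\At(P)$, are a variant of tight ordered completion
\cite{Janhunen23}. Here $M$ is the set of true atoms and $x_a$ is an
integer variable.
\begin{gather}
1\leq x_a\leq n+1,\qquad a\leftrightarrow(x_a\leq n),\qquad
a\leftrightarrow\Def_a(M,M),\label{eq:comp}\\
a\rightarrow\Def_a(\{a'\mid x_{a'}<x_a\},M),\label{eq:weak}\\
a\land(x_a>1)\rightarrow
\neg\Def_a(\{a'\mid x_{a'}+1<x_a\},M).\label{eq:strong}
\end{gather}
Once the gates are named by new atoms, this is a formula of difference
logic of length $O(\len{P})$. As usual, the variable representing the
origin is fixed to $0$.

\begin{theorem}\label{thm:dl}
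The formulas \eqref{eq:comp}--\eqref{eq:strong} are visibly equivalent
to $P$.
\end{theorem}

\begin{proof}
Given a model, put $X_i=\{a\mid x_a\leq i\}$. By \eqref{eq:comp},
$X_0=\emptyset$ and $X_n=M=\T_M(M)$. We claim that $X_i=\T_M(X_{i-1})$
for $1\leq i\leq n$. If $x_a\leq i$, then \eqref{eq:weak} gives
$a\in\T_M(X_{x_a-1})\subseteq\T_M(X_{i-1})$. If $i<x_a\leq n$, then
\eqref{eq:strong} gives $a\notin\T_M(X_{x_a-2})\supseteq\T_M(X_{i-1})$.
If $x_a=n+1$, then $a\notin\T_M(M)\supseteq\T_M(X_{i-1})$. Hence $M$ is
stable and determines all ranks. Conversely, let $M$ be stable. Let $x_a$
be the least $i$ with $a\in\T_M^i(\emptyset)$ if $a\in M$, and $n+1$
otherwise. Then \eqref{eq:comp}--\eqref{eq:strong} hold.
\end{proof}

\begin{example}
Consider the rules $a\leftarrow\{a'\}\leq 0$ and $a'\leftarrow a$, with
$M=\{a,a'\}$, $x_a=1$, and $x_{a'}=2$. Each body holds on the atoms of
smaller rank, but $M$ is not stable, because the first body fails in $M$.
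So the conjunct $\varphi(M,M)$ in $\Def_a$ is needed when bodies are not
monotone.
\end{example}

Only the comparisons in \eqref{eq:weak} and \eqref{eq:strong} are
expensive in clausal form. We treat them as a separate problem.

\begin{definition}
Let $G$ be a bipartite graph with $n$ numbered vertices. An input gives
each vertex a key of $O(\log n)$ bits. It orders the vertices by key,
with ties broken by number. A \emph{comparator} for $G$ is an unambiguous
circuit that, on every accepted input, tells for each edge which end
comes first.
\end{definition}

\begin{proposition}\label{prop:reduction}
From $P$ one can construct a bipartite graph with $3n$ vertices and at
most $2\len{P}$ edges for which any comparator of size $S$ yields a CNF of
length $O(\len{P}+n\log n+S)$. Restriction to $\At(P)$ maps the models of
this CNF injectively into $\SM(P)$, and onto $\SM(P)$ if the comparator
is total.
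\end{proposition}

\begin{proof}
Write the ranks in binary. For each atom $a$, take a left vertex $a$ with
key $x_a$ and right vertices $(a,0)$ and $(a,1)$ with keys $x_a$ and
$x_a+1$. Number the left vertices first, so that $(a',i)$ precedes $a$
exactly when $x_{a'}+i<x_a$. Join $a$ to $(a',0)$ and $(a',1)$ whenever
$\Def_a$ reads $a'$ from $I$. Substitute the outputs of the comparator
into \eqref{eq:weak} and \eqref{eq:strong}, and apply
Theorem~\ref{thm:dl}.
\end{proof}

\section{The Case of Few Comparisons}\label{sec:few}

Suppose that only a small fraction of the edges need attention, and that
the input determines which ones. If the fraction is very small, their
ends can be looked up in a table. Otherwise, we move a prefix of one key
across each of these edges.

\subsection{Tables}

The next proposition combines a replication-based batch code
\cite{IKOS04} with a Lupanov-style table circuit \cite{Lupanov58}. See
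\cite{HR24} for the related problem of selecting input bits.

\begin{proposition}\label{prop:table}
There is a constant $c_0$ with the following property. Let a table have
$m$ entries of $O(\log m)$ bits, let $B\geq(\log m)^{c_0}$ be a power of
two, and let $1\leq q\leq m/(2^{11}B^2)$. One can sample in polynomial
time a circuit of size $O(m\log m/\log B)$ that, given a list of at most
$q$ distinct indices, either rejects or outputs their entries and their
characteristic vector. With probability $1-O(B^2/m)$ it rejects no such
list.
\end{proposition}

\begin{proof}
View the indices as elements of a field of size $2^k\in[m,2m)$. Choose
eight independent random polynomials of degree less than $q$. Truncated
to $k-\log B$ bits, each maps the indices into its own family of $2^k/B$
buckets. For a set of $s\leq q$ indices, the $8s$ placements are
independent and uniform. The probability that at least $2s$ of them hit
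an already occupied bucket is at most $2^{8s}(sB/m)^{2s}$. Summing over
all sets gives at most
\[
\sum_{s=1}^{q}\bigl(2^{10}B^2s/m\bigr)^s=O(B^2/m).
\]
Suppose that no set has $2s$ such repetitions. Then fewer than $4s$
placements are in shared buckets, so at least half of the indices in any
such set have a bucket to themselves. Assign each of these to its first
such bucket, remove them, and repeat. After $O(\log m)$ rounds, all
indices have been assigned to distinct buckets. The circuit rejects if
some index remains.

Fast multipoint evaluation \cite[Chapter~10]{GG13} evaluates a polynomial
of degree less than $q$ at $q$ points with $q(\log m)^{O(1)}$ gates. The
rounds, and the transport of indices and entries to and from the buckets,
are done by sorting. This takes $(q+m/B)(\log m)^{O(1)}=O(m)$ gates if
$c_0$ is large.

Consider a bucket to which $B'$ indices of the table are mapped. Cut
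indices and entries into $O(\log m/\log B)$ pieces of
$\lceil(\log B)/2\rceil$ bits. Decode each piece of the assigned index
into one indicator per value. A conjunction of indicators then recognizes
each of the $B'$ members. For each piece of the entry, take the
disjunction of the members having each value, and encode the result in
binary. This costs $O(B'+B)$ gates per piece, and $O(m\log m/\log B)$ in
total. Each bit of the characteristic vector is a disjunction of eight
recognizers.
\end{proof}

The same circuit converts a vector with at most $q$ ones into a list:
guess the sorted list and check its characteristic vector. This guess is
unambiguous.

\subsection{Channels}

\begin{example}
Suppose that permutations $\pi_1,\pi_2,\pi_3$ are wired into a circuit,
together with their product $\tau=\pi_3\pi_2\pi_1$. Then
$\pi_2=\pi_3^{-1}\tau\pi_1^{-1}$, so a bit can travel from $z$ to
$\pi_2(z)$ without using the wires of $\pi_2$. One long product provides
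such a detour for each of its factors. If every permutation occurs in
many products, a long message can be spread over many detours.
\end{example}

Throughout this section, $n$ is sufficiently large, $\lambda=\log^* n$,
and a \emph{digit} is a string of $b\geq1$ bits. Let $W$ be the power of
two with $\log n\leq W<2\log n$. Define
\[
w_0=192\lambda,\qquad w_j=\min(2^{w_{j-1}/64},W^2),
\]
and stop at the first index $J$ with $w_J\geq W$. Then $w_1=8^\lambda$,
the numbers $w_1,\ldots,w_J$ are powers of two, and
\begin{equation}\label{eq:growth}
w_{j-1}^2\leq w_j\leq 2^{w_{j-1}/64}\qquad(1\leq j\leq J).
\end{equation}
Also $J\leq\lambda$, since $w_j/128\geq2^{w_{j-1}/128}$ until the cap
$W^2$ is reached. Put
\[
K_0=w_1^2,\quad C_0=Q_0=1,\qquad
K_j=w_j^{20},\quad C_j=w_j^3,\quad Q_j=w_j^{10}Q_{j-1}\quad(j\geq1).
\]
For $j\geq1$ we have $K_{j-1}\leq w_j^{10}\leq Q_j\leq w_j^{20}$. All
these numbers are at most $\polylog$, by which we mean $(\log n)^{O(1)}$
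with an absolute exponent.

Let $Z$ be a range of \emph{positions} whose size is a power of two and
at least $2K_J$. Divide it into consecutive \emph{$j$-groups} of size
$K_j$. An \emph{arc} of a permutation $\pi$ of $Z$ is a pair
$(z,\pi(z))$, with \emph{tail} $z$ and \emph{head} $\pi(z)$. Two arcs of
the same permutation are \emph{$j$-close} if their tails share a
$j$-group or their heads do. Permutations with different names are kept
apart, even if they are equal as functions.

A \emph{channel of tier $j$} serves $Q_j$ permutations. For each of them
and each $j$-group, it receives a list of at most $C_j$ messages at
distinct positions. A message has $w_j$ digits, and its position is
recorded as an offset in the group. The output has the same form. The
channel moves a message from $z$ to $\pi(z)$ or loses it. It never alters
or invents a message.

\paragraph{Tier $0$.}
All tier-$0$ channels for one permutation share a single set of wires.
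They are numbered in the order of their evaluation. In each $0$-group of
tails, the message from the channel with the least number is stored on
its arc, together with that number. In each $0$-group of heads, the
stored message with the least pair (number, position) is output by the
channel with that number. All other messages are lost.

\paragraph{Tier $j\geq1$.}
Write $w=w_j$, $L=w^5$, and $D=2w^2$. Arrange the permutations in
$Q_{j-1}$ grids whose \emph{cells} are indexed by $\mathbb{F}_L^2$. The
first coordinate is the \emph{layer}, and we number the layers
$1,\ldots,L$. For each cell index, create two \emph{subchannels} of tier
$j-1$. Both serve the inverses of the $Q_{j-1}$ permutations with that
index.

Fix $D$ slopes in $\mathbb{F}_L$, and allot $2w$ of them to each of the
$w$ digits of a message. A \emph{line} of a grid is a set
$\{(x,y+rx)\mid x\in\mathbb{F}_L\}$ with one of these slopes $r$. Each
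cell lies on $D$ lines, and two lines share at most one cell.

For each line, with permutations $\pi_1,\ldots,\pi_L$, choose independent
\emph{links} $\sigma_1,\ldots,\sigma_{L-1}$. A link permutes the
$j$-groups uniformly at random. Within each group, it applies an
independent uniformly random affine bijection of $\mathbb{F}_{K_j}$ to
the offsets. A \emph{thread} of the line is a sequence of arcs
$(z_i,\pi_i z_i)$, $1\leq i\leq L$, with $z_{i+1}=\sigma_i\pi_i z_i$.
The permutation $z_1\mapsto\pi_Lz_L$ is the \emph{shortcut} of the line.

A message at $z_\ell$ in layer $\ell$ sends one \emph{packet} on each of
its $D$ lines. The packet contains the slope, the number $\ell$, and the
digit to which the slope is allotted. By \eqref{eq:growth}, it fits into
$w_{j-1}$ digits. It follows its thread backwards:
\[
z_\ell\to\pi_{\ell-1}z_{\ell-1}\to z_{\ell-1}\to\cdots\to z_1
\Longrightarrow
\pi_Lz_L\to z_L\to\cdots\to z_{\ell+1}\to\pi_\ell z_\ell .
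\]
The double arrow is the shortcut. A step $\pi_i^{-1}$ uses the first
subchannel of its cell before the shortcut, and the second one after it.
The subchannels are therefore evaluated in two sweeps over decreasing
layers, with no cyclic dependency.

Between subchannels, packets are kept in lists of capacity $C_j$, one for
each line and $j$-group. Links act on these lists by wiring and by
arithmetic on offsets. To enter a subchannel, the packets of all lines
through the cell are distributed among its input lists. Afterwards they
are collected by line again. For the shortcut, the lists are expanded
into an array indexed by $Z$, permuted by wiring, and collected. A message
is output at $\pi_\ell z_\ell$ if each of its digits arrives on some line.
Any of the above lists, including an output list, is left empty if it
would overflow or contain a position twice. By induction on $j$, no
message is altered or invented.

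\begin{proposition}\label{prop:cost}
\begin{enumerate}
\item Apart from its subchannels, a channel of tier $j\geq1$ needs
$O(b/w_1)$ gates per arc.
\item Suppose that an acyclic network of unambiguous circuits and
tier-$0$ channels has at most $w_1$ such channels per permutation. Then an
unambiguous circuit computes the same partial function, with
$O(b\lambda)$ gates per arc in place of all these channels.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The lists of the lines, and the reassembly of messages, involve
$O(DC_j)=O(w^5)$ records of $O(bw)$ bits per permutation and $j$-group.
Sorting them and updating offsets costs $O(b/w)$ gates per arc, as
$K_j=w^{20}$. The lists of the subchannels add $O(C_{j-1}/K_{j-1})$
records per arc. Since $\log w=O(w_{j-1})$, sorting these costs
$O(bw_{j-1}^3C_{j-1}/K_{j-1})=O(b/w_1)$ gates per arc. A grid has $DL$
shortcuts, each costing $O(|Z|b\log^3w)$ gates by sorting, and it has
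$L^2|Z|$ arcs. As $D/L=2w^{-3}$, this is again $O(b/w)$ per arc.

(2) Guess the outputs of all tier-$0$ channels and evaluate the rest of
the network. Recompute these outputs from the resulting inputs, and
require agreement with the guess. By the tier-$0$ rule, the output of a
channel depends only on its own input and the inputs of channels with
smaller numbers. Induction along the order of evaluation shows that the
values of the sequential evaluation are the only ones that can be
accepted, and they do pass the test. A stored message, its number, and
its offset take $O(b\lambda)$ bits. Per $0$-group, we take a minimum over
at most $w_1$ offers, write one of $K_0$ arcs, take a minimum over $K_0$
arcs, and write one of at most $w_1$ outputs. This takes
$O((w_1+K_0)b\lambda)=O(K_0b\lambda)$ gates.
\end{proof}

\subsection{Losses}\label{sec:losses}

A \emph{stage} is a family of channels of one tier $j\geq1$ that serve
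different permutations, together with all their descendants. Stages are
evaluated one after another. We assume that, over all stages, each
permutation has at most $w_1$ tier-$0$ channels.

We bound losses by counting every packet that could be sent. Each top
channel of a stage is given a set of arcs, its \emph{requests}, which
includes the arcs of all its input messages. A request of a channel of
tier $j\geq1$ \emph{owns} the $D$ threads through its arc. Each of the
other $L-1$ arcs of such a thread, reversed, is a request of the
subchannel that the packet would use there. We call it a \emph{child},
and we count children with multiplicity. Distinct packets entering a
subchannel thus correspond to distinct requests.

A stage of tier $j$ is \emph{light} if its top channels have at most
$w_j^{-50}|Z|$ requests per permutation. Each subchannel then has at most
\begin{equation}\label{eq:load}
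DLw_j^{-50}|Z|=2w_j^{-43}|Z|\leq w_{j-1}^{-50}|Z|
\end{equation}
requests per permutation, so the corresponding bounds hold at all lower
tiers. For the rest of this section, the present stage and all earlier
ones are light. The top requests of the present stage and all requests of
earlier stages are fixed.

\begin{definition}
A request $e$ of a channel of tier $j\geq1$ is \emph{crowded} if another
request of the channel has the same arc, or if more than $C_j$ requests
of the channel, including $e$, are $j$-close to it. A thread $\theta$
owned by $e$ is \emph{clear} if the following hold.
\begin{enumerate}
\item[(a)] If a request of the channel owns a thread on the same line
that is $j$-close to $\theta$ in some cell, then that request is
$j$-close to $e$.
\item[(b)] No child of $e$ on $\theta$ is $(j-1)$-close to another
request of its subchannel. For $j=1$, none is $0$-close to any other
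tier-$0$ request of the present or an earlier stage.
\item[(c)] If $j>1$, all children of $e$ on $\theta$ are safe.
\end{enumerate}
The request $e$ is \emph{safe} if it is not crowded and owns a clear
thread for each digit.
\end{definition}

\begin{proposition}\label{prop:safe}
Consider a channel of tier $j\geq1$. An input message at a safe request
is delivered. If all links outside the channel and its descendants are
fixed, then each uncrowded request is unsafe with probability at most
$2^{-w_j}$.
\end{proposition}

\begin{proof}
We prove both claims by induction on $j$. Write $w=w_j$ and $K=K_j$.

Follow the packet of a safe request $e$ along a clear thread. By (a), the
lists of its line that it visits contain only packets from messages
$j$-close to $e$. There are at most $C_j$ of these messages. They have
distinct arcs and hence distinct threads, so no such list is emptied. By
(b), the packet is alone in its input list at each subchannel. For $j>1$
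it gets through by (c) and induction. For $j=1$ it gets through by (b),
because later stages have larger numbers. Finally, the output list
receives only messages $j$-close to $e$. This proves the first claim.

Now let $e$ be uncrowded. Fix also the links of all lines of the channel
that do not pass through the cell of $e$. Two lines through this cell
meet nowhere else. Hence (a) and (b) for a thread $\theta$ of $e$ depend
only on the links of its own line. We use three properties of a link,
which also hold for its inverse. The image of a position is uniform.
Given that image, the image of a position from another group is uniform
on $|Z|-K$ positions. The image of another position from the same group
is uniform on $K-1$ positions. There are three ways to violate (a) or (b).

First, consider the thread of a request on the same line that is not
$j$-close to $e$. If the two requests are in different cells, then in
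each cell between them, both ends included, the two arcs depend on
disjoint sets of links and at least one is uniform. They are $j$-close
there with probability at most $2K/|Z|$. From this range of cells, or from
the common cell of the two requests, expose the links outwards. As long as
the threads have not been $j$-close, they become so in the next cell with
probability at most $K/(|Z|-K)\leq2K/|Z|$. There are at most
$Lw^{-50}|Z|$ such requests, so (a) fails with probability at most
$2L^2Kw^{-50}=2w^{-20}$.

Second, consider one of the fewer than $C_j$ other requests $j$-close to
$e$. Its thread differs from $\theta$ in every cell. After each link, the
two are $(j-1)$-close with probability at most
$2K_{j-1}/(K-1)\leq4w^{-10}$. These requests contribute at most
$4C_jLw^{-10}=4w^{-2}$.

Third, consider the requests in (b) that come from other lines or, for
$j=1$, from other channels. Their arcs are already fixed. By
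\eqref{eq:load}, there are at most $2w^{-42}|Z|$ per permutation, allowing
for $w_1$ tier-$0$ channels when $j=1$. Each child of $e$ on $\theta$ is
uniform, so they contribute at most $L\cdot2w^{-42}\cdot2K=4w^{-17}$.

Thus the threads of $e$ violate (a) or (b) independently, each with
probability at most $1/4$. Next fix all links of the channel itself. If
$j>1$ and $\theta$ satisfies (b), its children are uncrowded. By induction
and \eqref{eq:growth}, (c) then fails with probability at most
$L2^{-w_{j-1}}\leq1/4$. This event depends only on links within the two
subchannels at each cell of its line other than the cell of $e$, and their
descendants, because the remaining subchannels serve other permutations.
So these events are conditionally independent for different threads.
Multiplying the conditional bounds and then averaging, all $2w$ threads of
one digit fail to be clear with probability at most $(1/4+1/4)^{2w}$. A
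union bound over the digits gives $w2^{-2w}\leq2^{-w}$.
\end{proof}

\section{Generalization Toward All Comparisons}\label{sec:all}

Channels help if few edges need many digits. The given keys may not have
this property, since many edges can join vertices with nearly equal keys.
We therefore split the graph into pieces and relabel each piece.

\subsection{Labels}

Let $H$ be a bipartite graph without isolated vertices. For a vertex set
$S$, let $\vol(S)$ be the sum of its degrees, let $e(S)$ be the number of
edges inside it, and let $\ret(S)=2e(S)/\vol(S)$. Write $V$ for the volume
of all of $H$. Given a linear order $\prec$ on the vertices, the
\emph{label} of $u$ is
\[
\deg(u)+2\sum_{u'\prec u}\deg(u'),
\]
written with $\lceil\log 2V\rceil$ bits and followed by zeros. Labels
increase strictly along the order. The vertices sharing their first $i$
bits form an interval, which we call a \emph{class}. If a class $S$ has at
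least two vertices, its extreme labels differ by at least $\vol(S)$. Hence
\begin{equation}\label{eq:class}
\vol(S)\leq2^{2-i}V.
\end{equation}

\begin{definition}
The graph $H$ is \emph{$b$-dispersing} if, for every order and every
integer $t\geq1$, at most a fraction $2^{-t}$ of its edges have ends whose
labels agree in the first $bt$ bits.
\end{definition}

\begin{proposition}\label{prop:pieces}
Let $G$ be a bipartite graph with $n$ vertices, and let $2\leq d\leq n$.
All but at most $n\sqrt d$ of its edges can be partitioned into
$b$-dispersing subgraphs of minimum degree at least $d^{1/4}$, where
$b=\Theta(\log n/\log d)$. With $b=\Theta(\log n/\sqrt{\log d})$, such a
partition can be found in polynomial time.
\end{proposition}

\begin{proof}
It suffices to find one such subgraph whenever more than $n\sqrt d$ edges
remain. Deleting vertices of small degree gives a nonempty subgraph $H$ of
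minimum degree at least $\sqrt d$. To \emph{shrink} $H$ to a set $S$ with
$\ret(S)>0$, take the subgraph induced by $S$ and then a subgraph whose
minimum degree is at least half its average degree. The new minimum degree
is at least $\ret(S)/2$ times the old one, and the new volume is at most
$\vol(S)$. Initially $V\leq n^2$.

For the first claim, take $b=\lceil32\log n/\log d\rceil$. If $H$ violates
the definition for some order and some $t$, then one of the classes for
$bt$ bits has $\ret(S)>2^{-t}$. By \eqref{eq:class},
$\vol(S)\leq2^{-bt/2}V$. Shrink to $S$ and repeat. The values of $t$ sum
to at most $4\log n/b$, and each step divides the minimum degree by at
most $2^{2t}$. The total loss is at most $n^{8/b}\leq d^{1/4}$.

For the second claim, take $s=\lfloor\sqrt{\log d}\rfloor$,
$k=\lceil(\log n)/s\rceil\geq s$, and $b=96k$. We construct in polynomial
time a family of sets that, unless $H$ is $b$-dispersing, contains a set
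with
\begin{equation}\label{eq:step}
\vol(S)\leq2^{-48k}V\qquad\text{and}\qquad\ret(S)\geq2^{-2s-3}.
\end{equation}
We shrink as long as the family contains such a set. There are at most
$2\log n/(48k)\leq s/24$ steps, each losing a factor at most $2^{6s}$, so
the total loss is at most $2^{s^2/4}\leq d^{1/4}$.

Use the inner product $\langle f,g\rangle=\sum_u\deg(u)f(u)g(u)$ and the
norm $\|f\|_1=\sum_u\deg(u)|f(u)|$. Let $A$ be the operator that averages
over neighbors. It is self-adjoint, has norm $1$, and preserves the
$1$-norm of non-negative functions. For each vertex $v$, put
\[
g_i=A^i\mathbf{1}_v/\sqrt{\deg v},\qquad
f=\frac{g_{k-1}}{\|g_{k-1}\|}+\frac{g_k}{\|g_k\|}.
\]
The family consists of the sets $\{u\mid f(u)>y\}$ for all $v$ and all
$y\geq0$. The two summands live on opposite sides of $H$, so the values
$f(u)^2$ are rational and can be computed exactly.

Suppose that $H$ violates the definition for some order and some $t$. The
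classes with $\ret(S)\geq2^{-t-1}$ have total volume at least $2^{-t-1}V$.
By \eqref{eq:class}, there are at least $2^{bt-t-3}$ of them. Their
normalized indicator functions $\chi$ are orthonormal, and Jensen's
inequality gives
$\langle\chi,A^{2k}\chi\rangle\geq\langle\chi,A\chi\rangle^{2k}
=\ret(S)^{2k}$. Therefore
\[
\sum_v\|g_k\|^2=\operatorname{tr}A^{2k}
\geq2^{bt-t-3-2k(t+1)}\geq2^{88k}.
\]
Choose $v$ with $\|g_k\|^2\geq2^{88k}\deg(v)/V$, and let
$\eta=\|g_k\|/\|g_{k-1}\|$. By the Cauchy--Schwarz inequality, the ratios
$\|g_i\|/\|g_{i-1}\|$ are non-decreasing, and
$\|g_k\|\geq\|g_k\|_1/\sqrt V\geq1/n$. As $\|g_0\|=1$, it follows that
$\eta\geq n^{-1/k}\geq2^{-s}$. Moreover,
\[
\|f\|^2=2,\qquad\langle f,Af\rangle=2\eta,\qquad
\|f\|_1^2\leq4\cdot2^{-88k}V.
\]
Put $\tau=\eta/(2\|f\|_1)$ and $h=\max(f-\tau,0)$. The support of $h$ has
volume at most $\|f\|_1/\tau\leq2^{3+s-88k}V\leq2^{-48k}V$. Since
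$h(u)h(u')\geq f(u)f(u')-\tau f(u)-\tau f(u')$, we have
$\langle h,Ah\rangle\geq\eta$. With sums over ordered pairs of neighbors,
\[
\eta^2\leq\sum\min(h(u),h(u'))^2\cdot\sum\max(h(u),h(u'))^2
\leq4\sum\min(h(u),h(u'))^2.
\]
For $S_y=\{u\mid h(u)^2>y\}$, this says that
$\int_0^\infty2e(S_y)\,dy\geq\eta^2/4$. Also
$\int_0^\infty\vol(S_y)\,dy=\|h\|^2\leq2$. So some $S_y$ has
$\ret(S_y)\geq\eta^2/8$. It belongs to the family and satisfies
\eqref{eq:step}.
\end{proof}

\subsection{Comparing in Stages}

\begin{theorem}\label{thm:comparator}
There is a constant $c$ such that, for $n\geq4$ and
$(\log n)^c\leq d\leq n$, every bipartite graph with $n$ vertices and $m$
edges has a total comparator of size
$O(m\log^* n\cdot\log n/\log d+nd)$. A comparator of size
$O(m\log^* n\cdot\log n/\sqrt{\log d}+nd)$ that is total with probability
$1-O(n^{-1/2})$ can be sampled in polynomial time.
\end{theorem}

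\begin{proof}
The constant $c$ is chosen last, large compared with the exponents hidden
in $\polylog$. As $n\geq2^c$, this also makes $n$ sufficiently large.
Apply either version of Proposition~\ref{prop:pieces} and use its $b$ as
the digit size. We build a comparator of size $O(mb\lambda+nd)$.

\emph{Preparation.}
Compare the leftover edges directly, with $O(n\sqrt d\log n)=O(nd)$ gates.
Let $H$ be the disjoint union of the pieces, and let $m$ now denote its
number of edges. We may assume $m\geq n\sqrt d$, since otherwise these
edges can be compared directly too. The graph $H$ has at most $2m/d^{1/4}$
vertices. Their labels, taken within each piece, are therefore computed by
sorting and prefix sums with $O(m)$ gates. From here on, everything
depends on the keys only through their order, and there are at most $n!$
orders.

Give the edges independent uniformly random colors from a set of size
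$Q=Q_J$. Every vertex $u$ has $\deg(u)/Q\geq\log^2n$. By the Chernoff
bound, with probability $1-O(1/n)$ no color occurs more than $2\deg(u)/Q$
times at any $u$. If this fails, output a circuit that always rejects.
Otherwise, let $|Z|$ be the power of two in $[2m/Q,4m/Q)$. Give each left
vertex $\lfloor2\deg(u)/Q\rfloor$ tail positions, and each right vertex
that many head positions. The edges of each color can be placed on
distinct positions of their ends. Complete them with unused arcs to a
permutation of $Z$. There are fewer than $4m$ arcs in total.

\emph{Stages.}
First compare the leading $w_0$ digits directly along every edge. The
undecided edges are \emph{pending}. For $j=1,\ldots,J$, stage $j$ proceeds
as follows.
\begin{enumerate}
\item Rename the positions by two fresh uniformly random permutations of
the $0$-groups, one for tails and one for heads, common to all colors.
Serve the $Q$ permutations by $Q/Q_j$ channels of tier $j$ with fresh
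links. At tier $0$ the renaming is undone by wiring, so that all stages
share the same tier-$0$ wires.
\item For each color and each $j$-group of tails with at most $C_j$
pending edges, list these edges. Send along each of them the first $w_j$
digits of the label of its tail.
\item Compare every delivered message with the first $w_j$ digits of the
label of the head. If they differ, record the result and mark the edge as
decided.
\end{enumerate}
After stage $J$, apply Proposition~\ref{prop:table} to the table of the
ends of the edges of $H$. Take the power of two
$B\in(d^{1/20}/2,d^{1/20}]$ and $q=\lfloor m/(2^{11}B^2)\rfloor$. Guess
and check the list of pending edges, look up their ends, obtain their
labels by sorting, and compare them. A second copy of the table circuit
turns the results into a vector.

Every reported result is correct, whatever the random choices. By
Proposition~\ref{prop:cost}, the circuit is unambiguous, and so it is a
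comparator.

\emph{Size.}
The direct comparisons cost $O(b\lambda)$ gates per edge. A color and its
inverse are served by at most $\sum_{j\leq J}2^{j+1}\leq w_1$ channels of
all tiers. By Proposition~\ref{prop:cost}, these cost $O(b\lambda)$ gates
per arc in total.

In stage $j$, labels are attached by sorting, separately for each top
channel and $j$-group. This involves $O(Q_jC_j+K_j)$ records of $O(bw_j)$
bits for $Q_jK_j$ arcs, and it costs $O(b)$ gates per arc. Counting the
pending edges of a group costs $O(1)$ gates per arc. So does conversion
between flags and lists, by Proposition~\ref{prop:table} with parameters
$(m,B,q)=(K_j,w_j,C_j)$, where we fix a circuit that rejects no list. In
the polynomial-time version we convert by sorting instead. This costs
$O(\log^3K_j)=O(b)$ gates per arc, because there $b=\Omega(\sqrt{\log n})$.
There are at most $\lambda$ stages, and the last step costs
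$O(m\log n/\log d)=O(mb)$ gates. This gives the claimed size.

\emph{Totality.}
Put $\Delta=d^{-1/8}|Z|$. If $R\leq m\cdot\polylog$ and
$\rho\leq\polylog$, the bound in \eqref{eq:bd} is at most
\begin{equation}\label{eq:tiny}
\exp(-md^{-1/4}/\polylog)\leq\exp(-n\log^2n),
\end{equation}
since $m\geq n\sqrt d$ and $c$ is large. This permits a union bound over
all orders, colors, and stages. Apply it first to the coloring. Since the
pieces are $b$-dispersing, we may assume that, for every order, every
color, and $0\leq j\leq J$, at most $2^{-w_j}|Z|+\Delta$ edges of that
color have labels agreeing in the first $w_j$ digits.

We show by induction that, for every order, each color has at most
\begin{equation}\label{eq:pending}
(3\cdot2^{-w_j}+2d^{-1/8})|Z|
\end{equation}
pending edges after stage $j$, where $j=0$ refers to the direct
comparisons. The case $j=0$ has just been established. For $j\geq1$, fix
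an order and all earlier random choices, and take the pending edges as the
requests of stage $j$. The stage is light, because
$3\cdot2^{-w_{j-1}}+2d^{-1/8}\leq w_j^{-50}$ by \eqref{eq:growth} and the
choice of $c$.

Write $w=w_j$. On either side, at most a fraction $K_0w^{-50}$ of the
$0$-groups contain a request of a given color. After the renaming, the
$j$-group of a given request contains $w/2$ or more other such $0$-groups
with probability at most
\[
(K_j/K_0)^{w/2}(K_0w^{-50})^{w/2}=w^{-15w}.
\]
If this happens on neither side, at most $wK_0\leq C_j$ requests are
$j$-close to it. So a request is crowded with probability at most
$2^{-w}$. Let $X$ be the number of unsafe top requests of one color. By
Proposition~\ref{prop:safe}, $\mathrm{E}X\leq2\cdot2^{-w}|Z|$.

It remains to check the hypotheses of \eqref{eq:tiny} for $X$. The random
choices of the stage are the two renamings and, for each link, a
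permutation of groups and one affine map per group. Thus
$R\leq m\cdot\polylog$. Define the \emph{footprint} of a top request as the
set of arcs, ignoring direction, on the threads owned by it or by its
descendants. An arc of the footprint is reached by choosing a slope and a
layer at each of at most $j$ tiers. There are at most $\polylog$ such
sequences of choices, and each acts as a bijection between the arcs of two
colors. So, for every outcome of the random choices, each footprint has at
most $\polylog$ arcs, and each arc lies in at most $\polylog$ footprints.

An exchange of two groups in a link, or a change of one affine map, alters
that link at no more than $2K_J$ positions. An exchange in a renaming moves
$2K_0Q$ arcs. Only the footprints passing through these places change, and
there are at most $\polylog$ of them. The safety of another top request
can change only if its footprint has an arc $J$-close to a moved arc or to
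a changed footprint, before or after the change. This again concerns at
most $\polylog$ requests. Hence $\rho\leq\polylog$.

By \eqref{eq:tiny}, we may assume that $X\leq2\cdot2^{-w}|Z|+\Delta$ for
all orders and colors. A safe request is uncrowded, so its message is
sent, and by Proposition~\ref{prop:safe} it is delivered. An edge
therefore stays pending only if it is unsafe or its labels agree in $w_j$
digits. This proves \eqref{eq:pending}.

Since $2^{-w_J}\leq1/n$, at most $20md^{-1/8}\leq q$ edges are pending at
the end. The final table circuit rejects no list, except with probability
$O(B^2/m)$. The probabilities of all the exceptions sum to $O(n^{-1/2})$,
and outside them the comparator is total. In the second version, every
step of the construction takes polynomial time.
\end{proof}

\subsection{Clausal Translations}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for every
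non-disjunctive program $P$ with convex bodies and $n\geq4$ atoms, and
every $d$ with $(\log n)^c\leq d\leq n$.
\begin{enumerate}
\item The program $P$ is visibly equivalent to a CNF of length
\[
O\Bigl(\len{P}\,\frac{\log n}{\log d}\,\log^* n+nd\Bigr).
\]
\item A randomized polynomial-time algorithm outputs a CNF of length
\[
O\Bigl(\len{P}\,\frac{\log n}{\sqrt{\log d}}\,\log^* n+nd\Bigr)
\]
that is visibly equivalent to $P$ with probability $1-O(n^{-1/2})$. In
every run, restriction to $\At(P)$ maps its models injectively into
$\SM(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:comparator} to the graph of
Proposition~\ref{prop:reduction}. That graph has $3n$ vertices, and
$\log3n\leq(\log n)^2$, so it suffices to double the constant $c$.
\end{proof}

If $\len{P}\geq n^{1+\varepsilon}$ for a fixed $\varepsilon\in(0,1]$, we
take $d=n^\varepsilon$, which is admissible for large $n$. The two lengths
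become $O(\len{P}\log^* n)$ and $O(\len{P}\sqrt{\log n}\log^* n)$. If
$\len{P}\geq n(\log n)^c$, the choice $d=(\log n)^c$ makes both lengths
$o(\len{P}\log n)$. A standard counting argument shows that the bound
$O(\len{P}\log^* n)$ is close to the best possible.

\begin{proposition}
For $n\leq N\leq n^2$, some program with $n+1$ atoms and length $O(N)$
has only visibly equivalent CNFs of length $\Omega(N)$.
\end{proposition}

\begin{proof}
Take choice rules for $n$ atoms. Forbid $N$ triples of them by rules
$f\leftarrow a,a',a'',\mathord{\sim}f$, where $f$ is one further atom.
Different sets of triples give different sets of stable models, so there
are at least $(\binom n3/N)^N=2^{\Omega(N\log n)}$ possibilities. Up to
renaming new atoms, there are $2^{O(S\log n)}$ CNFs of length at most
$S\leq n^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For dense programs, the one-to-one correspondence of tight ordered
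completion can be had in plain CNF at the cost of a factor $\log^* n$ in
length. This holds for all convex bodies, since the construction changes
only the comparisons of ranks and treats the circuits of the aggregates as
given. The constants are very large, and we make no claim about
performance in solvers.

Three questions remain open. The first is whether the factor $\log^* n$
can be removed while keeping the correspondence one-to-one. The second is
whether the first bound of Theorem~\ref{thm:main} can be reached in
polynomial time. The obstacle is the search for small dense vertex sets in
Proposition~\ref{prop:pieces}. The third is whether programs of length
$O(n)$ have clausal translations of length $o(n\log n)$. These would have
to avoid writing down a binary rank for every atom.

\end{document}
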